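# Beyond Equality Constraints: Nonparametric Minimax Rates for Causal Graphs with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal graph with hidden confounders restricts the data distribution through equalities, such as conditional independences, and through inequalities, such as Bell's. We show that using only the equalities can cost a power of the sample size $n$. We consider continuous and binary variables whose observed density is $\beta$-Hölder and bounded away from zero, with arbitrary hidden variables and mechanisms. For every graph, uniform risk estimation and binary classification are possible at the rate $n^{-\beta/(2\beta+d_{\rm eff})}$ up to logarithms. Here $d_{\rm eff}$ is the value of a fractional knapsack problem whose costs are graph distances and whose budget is $2\beta$. This rate is minimax up to logarithms whenever each directed edge from a continuous variable into its own district is accompanied by a bi-directed edge. Under the equality constraints alone, $d_{\rm eff}$ is replaced by the number of continuous variables in a district and its parents, which can be arbitrarily larger. The results are statistical, and the estimators are not computationally efficient.

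## 1 Introduction

Teshima and Sugiyama (2021) proposed to use a known causal graph in supervised learning by resampling each variable given its *Markov pillow*. They proved an excess risk bound for smooth densities, without claiming an optimal rate. They asked whether their risk estimator is optimal given the graph, and they suggested incorporating the equality constraints that their factorization misses.

Behind both questions is a more basic one: how fast can one learn from a smooth distribution whose causal graph is known? With hidden confounders, a Markov pillow can contain an entire *district*, that is, a connected component of the bi-directed edges. A sparse graph may then seem to offer no protection against the dimension. Equality constraints are the natural remedy, because for discrete variables they already determine the dimension of the causal model (Evans, 2018).

We show that further equalities never improve on the rate given by the largest pillow, whereas inequalities can improve it greatly.

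**Illustrative example: a chain of confounders.** Let $Z^1\leftrightarrow Z^2\leftrightarrow\cdots\leftrightarrow Z^D$, with $D\ge5$, have a Lipschitz density on $[0,1]^D$ that is bounded away from zero. Under all equality constraints of this graph, the minimax error of estimating all bounded risks is of order $n^{-1/(D+2)}$, the same as with no graph. Under the causal model itself, it is $n^{-1/7}$ up to logarithms, for every fixed $D\ge5$.

**Our contributions.** Throughout, the observed density is Hölder smooth and bounded away from zero.

1. For every graph, we prove an upper bound governed by an explicit effective dimension.
2. We prove a lower bound that matches it up to logarithms, under a condition on the directed edges inside districts (Assumption 2).
3. For every graph, we determine the minimax rate under all equality constraints. Under Assumption 2, this shows exactly when inequalities improve the exponent.

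## 2 Problem Setup

**Basic notation.** Let $[D]=\{1,\dots,D\}$. The variable $Z^j$ takes values in $[0,1]$ if $j$ belongs to a set $\mathcal C$ of continuous vertices, and in $\{-1,1\}$ otherwise. Densities and $L^1$ norms refer to the uniform probability measure. Put $r=\lceil\beta\rceil$. A function has $\beta$-Hölder norm at most $L$ if its derivatives of order less than $r$ in the continuous coordinates are bounded by $L$, and those of order $r-1$ are $(\beta-r+1)$-Hölder with constant $L$. Constants $c,C>0$ depend only on the graph, $\beta$ and $L$.

**Causal model.** We are given a topologically ordered directed acyclic graph on $[D]$, and a family $\mathcal E$ of nonempty subsets of $[D]$ containing all singletons. A density is *causal* if it is the law of
$$Z^j=\phi_j\big(Z^{\mathrm{pa}(j)},(U_e)_{e\ni j}\big),\qquad j\in[D],$$
for some measurable maps $\phi_j$ and independent noise variables $(U_e)_{e\in\mathcal E}$ on standard Borel spaces.

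We draw $i\leftrightarrow j$ if some $e$ contains both vertices. Semi-Markovian models have $|e|\le2$, and general hidden-variable graphs reduce to the form above (Evans, 2016). For a district $S$, put $\bar S=S\cup\mathrm{pa}(S)$. This is the last vertex of $S$ together with its Markov pillow.

**Problem setup and goal.** Given $n$ independent observations from $p$, we study two tasks.

- **Risk estimation.** Output a functional $\hat R$. Its error is $\sup_\ell|\hat R(\ell)-\mathbb E_p\ell(Z)|$, over all measurable losses $\ell$ with values in $[0,1]$. Every district is called *relevant*.
- **Classification.** Predict a binary coordinate $Y$ from the others. The error is the excess 0–1 risk over the Bayes rule. A district $S$ is *relevant* if $\bar S$ contains $Y$.

For either task, $\mathfrak M_n(\mathcal P)$ denotes the minimax expected error over a class $\mathcal P$. Put
$$d_{\rm eq}=\max_{S\text{ relevant}}|\bar S\cap\mathcal C|.$$
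We assume $d_{\rm eq}\ge1$, since the problem is otherwise parametric.

**Assumptions.** Fix $\beta>0$ and $L\ge2$.

**Assumption 1.** The density $p$ has $\beta$-Hölder norm at most $L$, and $p\ge1/L$.

Let $\mathcal P$ be the class of causal densities satisfying Assumption 1. Call $i\to j$ a *relay edge* if $i$ is continuous and $i,j$ lie in the same district. The next assumption is needed only for the lower bound in Theorem 1.

**Assumption 2.** Every relay edge $i\to j$ is accompanied by $i\leftrightarrow j$.

**Details on the assumptions.** Assumption 1 concerns the observed density only, and the mechanisms may be discontinuous. Assumption 2 holds if no directed edge stays inside a district, as in purely bi-directed graphs and in the Bell, Verma and front-door graphs. It also holds if all edges inside districts start at binary variables, or if all districts are bi-directed cliques, as in the instrumental variable graph.

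**Equality constraints.** An *expression* is a function obtained from $p$ by finitely many products, quotients and integrations over coordinates. An *equality constraint* is an identity between two expressions that holds for every positive continuous causal density. Conditional independences and the Verma constraints of the nested Markov model (Richardson et al., 2023) have this form. Let $\mathcal P_{\rm eq}\supseteq\mathcal P$ consist of the densities that satisfy Assumption 1 and all equality constraints.

## 3 Proposed Method

**Effective dimension.** The *inputs* of a district $S$ are the continuous vertices of $\bar S\setminus S$. A vertex $v\in S$ *reads* $U_e$ if a directed path of relay edges, possibly empty, leads from a member of $e$ to $v$. It reads an input $j$ if such a path leads from a child of $j$ in $S$ to $v$.

Join two vertices of $S$ if they read a common $U_e$, and let $\operatorname{dist}$ be the distance in this *reading graph*. Without relay edges, this is just the bi-directed distance. For $o\in S$ and $j\in\bar S\cap\mathcal C$, define
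$$c_o(j)=\begin{cases}\max\{\operatorname{dist}(o,j)-1,\,0\},& j\in S,\\ \min\{\operatorname{dist}(o,v):v\in S\text{ reads }j\},& j\text{ an input.}\end{cases}$$

**Definition 1.** The effective dimension at $o\in S$ is
$$d(o)=\max\Big\{\sum_j\xi_j:\ \xi\in[0,1]^{\bar S\cap\mathcal C},\ \sum_jc_o(j)\,\xi_j\le2\beta\Big\}.$$
We let $d_{\rm eff}$ be the maximum of $d(o)$ over the vertices of the relevant districts.

To interpret the definition, consider a perturbation of $p$ at resolution $1/k$. Smoothness allows it the amplitude $k^{-\beta}$. The mechanism at $o$ can create a perturbation that distinguishes $k^{\xi_j}$ values of a remote variable $j$, but passing this information through the confounders multiplies the amplitude by $k^{-c_o(j)\xi_j/2}$. The budget constraint says that the total attenuation stays within $k^{-\beta}$.

**Derivation of the method.** Write $p=\prod_Sq_S$, where $q_S(z)=\prod_{j\in S}p(z^j\mid z^{[j-1]})$. Our main technical result bounds the metric entropy of these factors.

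**Proposition 1.** *For every integer $k\ge3$ divisible by $r$, there is a finite set $\mathcal Q_k\subset\mathcal P$ with $\log|\mathcal Q_k|\le Ck^{d_{\rm eff}}(\log k)^C$ such that each $p\in\mathcal P$ has some $p'\in\mathcal Q_k$ with*
$$\|q_S-q'_S\|_1\le Ck^{-\beta}(\log k)^C\quad\text{for all relevant }S.$$

**Proposed method.** Take $k\asymp n^{1/(2\beta+d_{\rm eff})}$. For risk estimation, select $\hat p\in\mathcal Q_k$ by the minimum distance rule (Fact 1), and put $\hat R(\ell)=\mathbb E_{\hat p}\ell$. Sampling from $\hat p$ then provides a data augmentation that can be used with any hypothesis class. For classification, minimize the training error over the Bayes rules of the members of $\mathcal Q_k$.

## 4 Theoretical Justification

**Theorem 1 (Rate under the causal model).** *For either task and all sufficiently large $n$, the following hold.*

*(i) For every graph, the proposed method achieves*
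$$\mathfrak M_n(\mathcal P)\le C(\log n)^C\,n^{-\beta/(2\beta+d_{\rm eff})}.$$

*(ii) Under Assumption 2,*
$$\mathfrak M_n(\mathcal P)\ge c(\log n)^{-1/2}\,n^{-\beta/(2\beta+d_{\rm eff})}.$$

**Theorem 2 (Rate under all equality constraints).** *For every graph and either task,*
$$\mathfrak M_n(\mathcal P_{\rm eq})\asymp n^{-\beta/(2\beta+d_{\rm eq})}.$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Implications.** First, $d_{\rm eff}=d_{\rm eq}$ if and only if some relevant district attaining $d_{\rm eq}$ has a vertex $o$ with $\sum_jc_o(j)\le2\beta$. Under Assumption 2, inequalities therefore improve the exponent exactly when the smoothness is below this threshold.

Second, the size of a district does not by itself slow the rate. Every nonzero cost is at least one, so a graph without relay edges satisfies
$$d_{\rm eff}\le1+2\beta+\max_o\big(|\mathrm{pa}(o)|+|\{j:j\leftrightarrow o\}|\big).$$

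Third, for any hypothesis class and any loss in $[0,1]$, a minimizer of $\hat R$ has excess risk at most twice the error of $\hat R$. If the graph is wrong, Fact 1 shows that the bound on this error grows by at most three times the total variation distance from $p$ to $\mathcal P$.

**Scope of the analysis.** The graph is fixed, $\beta$ and $L$ are known, and the method searches a very large finite set. When Assumption 2 fails, deleting the offending edges gives a submodel to which Theorem 1(ii) applies. The resulting bounds need not match, and we do not determine the rate for all such graphs.

## 5 Examples

The table gives both dimensions for risk estimation when all variables are continuous. Each graph satisfies Assumption 2.

| Graph | $d_{\rm eq}$ | $d_{\rm eff}$ |
|---|---|---|
| No confounders, maximal in-degree $m$ | $m+1$ | $m+1$ |
| Instrument: $1\to2\to3$, $2\leftrightarrow3$ | $3$ | $3$ |
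| Bell: $1\to2\leftrightarrow3\gets4$ | $4$ | $\min\{4,3+2\beta\}$ |
| Verma: $1\to2\to3\to4$, $2\leftrightarrow4$ | $4$ | $\min\{4,3+2\beta\}$ |
| Bi-directed path, $2\beta=m(m+1)$, $m\in\mathbb N$ | $D$ | $\min\{D,2m+3\}$ |

From the middle of a path, the costs are $0,0,0,1,1,2,2,\dots$. Taking $\beta=1$ gives $d_{\rm eff}=5$ and the rate $n^{-1/7}$ of Section 1.

## 6 Related Work and Discussion

### 6.1 Graphs and Rates of Estimation

**Fully observed graphs.** Bos and Schmidt-Hieber (2024) and Vandermeulen et al. (2024) obtain density estimation rates under graphical structure. Bartl and Eckstein (2025) obtain Wasserstein rates for directed graphs with regular kernels. These results rely on factorizations or conditional independences among observed variables.

**Hidden variables.** The district factorization is due to Tian and Pearl (2002). Bhattacharyya et al. (2020) give sample complexity bounds for discrete models with bounded districts. Nabi et al. (2026) study semiparametric efficiency under equality constraints. Rosset et al. (2018) show that hidden variables in finite networks can be replaced exactly by finite ones, whose cardinality is about the size of the observed table. That bound is too large to improve a rate. We are not aware of earlier nonparametric minimax rates that account for inequality constraints.

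### 6.2 Origins of the Techniques

Our sparsification combines Smolyak-type multi-index sampling (Haji-Ali et al., 2016), leverage-score quadrature (Bach, 2017), and repeated sampling of a residual (Halton, 1962). The chain of Hadamard matrices in the lower bound resembles Forrelation (Aaronson and Ambainis, 2015). Hiding a message in a continuous variable is related to the untestability of instruments with a continuous treatment (Gunsilius, 2021).

## 7 Conclusion

For smooth positive densities and graphs satisfying Assumption 2, we determined the minimax exponent of learning under a causal model with arbitrary hidden confounders. It can be much better than the exponent under all equality constraints. It remains open to remove Assumption 2, to close the logarithmic gap, and to attain the rate efficiently.

## Appendix A: Proof of the Upper Bounds

### A.1 Preliminaries

Fix a district $S$ and an integer $k\ge3$ divisible by $r$. Put $\varepsilon=k^{-\beta}$, and let $\tilde O$ hide a factor $C(\log k)^C$. Let $I$ be the set of inputs of $S$. For $v\in S$, let $I(v)$ and $E(v)$ index the inputs and the noise variables that $v$ reads.

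Put $k_j=k$ for continuous $j$ and $k_j=1$ for binary $j$. A *table* is a real function of $x\in\prod_{j\in S\cup I}[k_j]$. We write $\operatorname{av}$ for a uniform average, taken over all arguments unless indicated, and $\|T\|_1=\operatorname{av}|T|$.

**Definition 2.** A *network* consists of:

- finite sets $\mathcal U_e$, for $e\in\mathcal E$ with $e\subset S$, whose sizes are powers of two and at most $k^C$;
- for each $v\in S$, an output $f_v\in[k_v]$ and a weight $s_v\in\mathbb R$, both functions of $(x^{I(v)},u^{E(v)})$.

With $g_v=k_vs_v\mathbb 1[f_v=x^v]$, its table is $T(x)=\operatorname{av}_u\prod_vg_v$, and its *energy* is $\operatorname{av}\prod_vs_v^2$.

Since $f_v$ and $s_v$ do not depend on $x^S$,
$$\operatorname{av}_{x^v}|g_v|=|s_v|,\qquad\operatorname{av}_{x^v}g_v^2=k_vs_v^2.\tag{1}$$

For $p\in\mathcal P$ and an assignment $b$ of the binary vertices of $\bar S$, define a table $T_{p,b}$ as follows. Split $[0,1]$ into $k$ equal cells. Evaluate $2^{-|S\setminus\mathcal C|}q_S$ at $b$ and at the midpoints of the cells $x^I$, and average it over the cells $x^{S\cap\mathcal C}$. By Lemma 1 below, $q_S$ has no other arguments.

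### A.2 Main Argument

**Proof overview.** We approximate $T_{p,b}$ by a network. The table depends linearly on the weight at one vertex, and this linear map factors through the spheres around that vertex, which forces its singular values to decay. We use the decay to make the weight sparse. The energy stays small in the process, so the argument can be repeated at the next vertex.

**Proof of Proposition 1.** Fix a relevant $S$ and an assignment $b$. Start from the network of Lemma 2(b). Take the vertices $o\in S$ in turn, and apply Lemma 4 at $o$ to every network obtained so far. Weights not yet processed are only restricted, so they remain bounded by one. Restriction does not increase the magnitude or the support size of the processed weights.

Thus $T_{p,b}$ is within $\tilde O(\varepsilon)$ of a sum of $\tilde O(1)$ network tables, in which every weight is bounded by $k^C$ and has $\tilde O(k^{d_{\rm eff}})$ nonzero entries. Rounding these entries to multiples of $k^{-C'}$, with $C'$ large, changes each table by at most $\varepsilon$.

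A rounded table is determined by the sizes $|\mathcal U_e|$ and, for each nonzero entry of each $s_v$, by its position, its value and the value of $f_v$ there. Each of these takes $O(\log k)$ bits. So the whole sum has a description of $\tilde O(k^{d_{\rm eff}})$ bits.

Group the members of $\mathcal P$ by their descriptions for all relevant $S$ and all $b$. Let $\mathcal Q_k$ contain one member of each group. Lemma 2(a) gives the claim. ∎

**Proof of Theorem 1(i).** Let $p'$ approximate $p$ as in Proposition 1. Let $Q,Q'$ be the products of their relevant factors. The factors are bounded, so $\|Q-Q'\|_1=\tilde O(\varepsilon)$. For risk estimation, $Q=p$ and $Q'=p'$.

For classification, $p/Q$ is bounded and does not depend on $y$, and the same holds for $p'/Q'$. At a feature vector $x$ where the two Bayes rules differ,
$$|Q(x,1)-Q(x,-1)|\le\sum_y|Q(x,y)-Q'(x,y)|.$$
Hence the Bayes rule of $p'$ has excess risk $\tilde O(\varepsilon)$ under $p$.

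In both tasks, Fact 1 bounds the expected error by $\tilde O(k^{-\beta}+\sqrt{k^{d_{\rm eff}}/n})$. The choice of $k$ gives the result. ∎

**Proof of the upper bound in Theorem 2.** By Lemma 1, $q_S=\int q_S\,dz^{[D]\setminus\bar S}$ is an equality constraint. On $\mathcal P_{\rm eq}$, each relevant $q_S$ therefore has at most $d_{\rm eq}$ continuous arguments, and Assumption 1 bounds its Hölder norm. Fact 3 gives a cover of radius $Ck^{-\beta}$ and log-cardinality $Ck^{d_{\rm eq}}$. Repeat the preceding proof with this cover. ∎

### A.3 Lemmas

The first lemma is the factorization of Tian and Pearl (2002). We include a proof because our mechanisms need not have densities.

**Lemma 1 (District factors).** *Let $p$ be causal, positive and continuous. Then $q_S$ is the density of $Z$ when the equations for $S$ are kept and all other coordinates are drawn independently and uniformly. In particular, $q_S$ depends only on $z^{\bar S}$.*

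*Proof.* Let $U_S=(U_e)_{e\subset S}$ and $j\notin S$. On a path from $U_S$ to $Z^j$ that is open given $Z^{[j-1]}$, every interior observed vertex precedes $j$ and is a collider. Such a path alternates between noise variables and observed vertices, and it enters $j$ from a noise variable. This would force $j\in S$. By d-separation, $Z^j$ is therefore independent of $U_S$ given $Z^{[j-1]}$.

So $(U_S,Z)$ can be generated in order, using $\phi_j$ for $j\in S$ and $p(\cdot\mid Z^{[j-1]})$ for $j\notin S$. Dividing this law by $\prod_{j\notin S}p(z^j\mid z^{[j-1]})$ makes the latter draws uniform and turns $p$ into $q_S$. ∎

**Lemma 2 (Discretization).** *Let $p,p'\in\mathcal P$.*

*(a) $\|q_S-q_S'\|_1\le C(\varepsilon+\max_b\|T_{p,b}-T_{p',b}\|_1)$.*

*(b) $T_{p,b}$ is within $2\varepsilon$ of the table of a network with weights in $\{0,1\}$.*

*Proof.* (a) Assumption 1 bounds the Hölder norm of $q_S-q_S'$. Fix $b$, and group the cells into cubes with $r$ cells per side. On each cube, $q_S-q_S'$ is uniformly within $C\varepsilon$ of a polynomial of degree less than $r$.

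A univariate polynomial of this degree is determined by its values at $r$ points, and also by its means over $r$ disjoint intervals. By taking tensor products, the table entries in a cube determine the polynomial. Equivalence of norms on the rescaled cube bounds the mean absolute value of the polynomial by $C$ times that of its entries. Sum over the cubes.

(b) Substitute $b$ for all binary parents in the equations of $S$, and substitute recursively along relay edges. This gives functions $\tilde\phi_v(z^{I(v)},u^{E(v)})$. By induction along the order, the binary variables of $S$ equal $b$ exactly when $\tilde\phi_v=b^v$ for all binary $v\in S$, and in that case $Z^v=\tilde\phi_v$ for all $v\in S$.

For binary $v$, put $s_v=\mathbb 1[\tilde\phi_v=b^v]$ and $f_v=1$. For continuous $v$, put $s_v=1$ and let $f_v$ be the cell of $\tilde\phi_v$. By Lemma 1, for almost every $z^I$, the expectation $\mathbb E_U\prod_vg_v$ equals the cell average of $2^{-|S\setminus\mathcal C|}q_S$. We can therefore shift the grid of midpoints so that this holds at every grid point. By continuity, a small shift changes the table by at most $\varepsilon$.

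Draw $m$ independent copies of each $U_e$, and average over the resulting product grid. We have $0\le\prod_vg_v\le k^D$, and at most a fraction $|\mathcal E|/m$ of the pairs of grid points share a coordinate. So each table entry has variance at most $k^{2D}|\mathcal E|/m$. For a suitable power of two $m\le k^C$, some draw has error at most $\varepsilon$. ∎

Now fix a network and $o\in S$. Let $T[s]$ be its table when $s_o$ is replaced by $s$. This is linear in $s$. Let $\mathcal H_0$ be the space of functions of $(x^{I(o)},u^{E(o)})$ with the norm
$$\|s\|^2=\operatorname{av}\Big[s^2\Big(1+\prod_{v\ne o}s_v^2\Big)\Big].$$

**Lemma 3 (Spectral decay).** *There is a linear map $M$ from $\mathcal H_0$ to a Euclidean space such that*
$$\|T[s]\|_1\le\|Ms\|,\qquad\|M\|\le k^C,\qquad\sum_i\min\{1,\sigma_i(M)^2/\varepsilon^2\}\le k^{d(o)}.$$
*Moreover, $M^*M$ is block diagonal with respect to the value of $x^{I(o)}$.*

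*Proof.* Let $V_\ell$ and $B_\ell$ be the sphere and the ball of radius $\ell$ around $o$ in the reading graph. Let $I_\ell$ be the set of inputs read in $B_\ell$. Let $E_\ell$ index the noise variables whose reader nearest to $o$ lies in $V_\ell$. The readers of a noise variable form a clique. Hence $E_0=E(o)$, and $E(v)\subset E_{\ell-1}\cup E_\ell$ for $v\in V_\ell$, $\ell\ge1$.

Put $\Gamma_\ell=\prod_{v\notin B_\ell}s_v^2$. For $\ell\ge1$, let $\mathcal H_\ell$ be the space of functions of $(x^{I_\ell},x^{B_\ell},u^{E_\ell})$, with $\|h\|^2=\operatorname{av}[h^2\Gamma_\ell]$ and null functions identified with zero. Define $M_\ell:\mathcal H_{\ell-1}\to\mathcal H_\ell$ by $M_\ell h=\operatorname{av}_{u^{E_{\ell-1}}}[hG_\ell]$, where
$$G_1=k_o\mathbb 1[f_o=x^o]\prod_{v\in V_1}g_v,\qquad G_\ell=\prod_{v\in V_\ell}g_v\quad(\ell\ge2).$$
For $t\ge1$ and $M=M_t\cdots M_1$, we have $T[s]=\operatorname{av}_u[(Ms)\prod_{v\notin B_t}g_v]$. By (1),
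$$\|T[s]\|_1\le\operatorname{av}\big[|Ms|\,\Gamma_t^{1/2}\big]\le\|Ms\|.$$
Each $M_\ell$ commutes with multiplication by functions of $x^{I(o)}$, which gives the block structure.

We next bound the Hilbert–Schmidt norm of $M_\ell$. Call $x^{B_1}$ the new outputs if $\ell=1$, and $x^{V_\ell}$ if $\ell\ge2$. Let $\kappa_\ell$ be their number of values, and let $n_\ell$ be the number of values of $u^{E_{\ell-1}}$. By (1), averaging $G_\ell^2\Gamma_\ell$ over the new outputs gives $\kappa_\ell\Gamma_{\ell-1}$. Also, $\Gamma_\ell$ does not depend on $u^{E_{\ell-1}}$. So every point indicator $\mathbb 1_\zeta\in\mathcal H_{\ell-1}$ satisfies
$$\|M_\ell\mathbb 1_\zeta\|^2=\frac1{n_\ell}\operatorname{av}[\mathbb 1_\zeta G_\ell^2\Gamma_\ell]=\frac{\kappa_\ell}{n_\ell}\operatorname{av}[\mathbb 1_\zeta\Gamma_{\ell-1}]\le\frac{\kappa_\ell}{n_\ell}\|\mathbb 1_\zeta\|^2.$$
In particular, null functions are mapped to null functions. The point indicators are orthogonal, and there are $n_\ell k^{m_\ell}/\kappa_\ell$ of them, where
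$$m_\ell=|I_{\ell-1}|+|B_\ell\cap\mathcal C|=|\{j:c_o(j)<\ell\}|.$$
Therefore $\|M_\ell\|_{\rm HS}^2\le k^{m_\ell}$.

It remains to choose $t$. If $\sum_jc_o(j)\le2\beta$, take $t=D$. Then $E_t$ is empty, and $M$ has rank at most $k^{|\bar S\cap\mathcal C|}=k^{d(o)}$.

Otherwise, let $t\le D$ be the least integer with $\sum_{j:c_o(j)\le t}c_o(j)>2\beta$. Filling the knapsack in order of increasing cost gives
$$d(o)=m_t+\frac1t\Big(2\beta-\sum_{j:c_o(j)<t}c_o(j)\Big)=\frac{2\beta+m_1+\dots+m_t}{t}.$$
By Fact 2,
$$\sum_i\min\{1,\sigma_i^2/\varepsilon^2\}\le\sum_i(\sigma_i/\varepsilon)^{2/t}\le k^{2\beta/t}\prod_{\ell\le t}k^{m_\ell/t}=k^{d(o)}.$$
In both cases, $\|M\|\le\prod_\ell\|M_\ell\|_{\rm HS}\le k^C$. ∎

**Lemma 4 (Sparsifying one vertex).** *Suppose that $|s_o|\le1$ and the energy is $\tilde O(1)$. Then $T$ is within $\tilde O(\varepsilon)$ of the sum of the tables of $\tilde O(1)$ networks, each of energy $\tilde O(1)$. Each of them arises by restricting all functions to subsets of the $\mathcal U_e$, and replacing $s_o$ by a weight that is bounded by $k^C$ and has $\tilde O(k^{d(o)})$ nonzero entries.*

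*Proof.* **Step 1: leverages.** Define $K=\min\{1,M^*M/\varepsilon^2\}$ by functional calculus. Let $\Pi$ be the projection onto its eigenspace for the eigenvalue one. Then
$$\|\Pi h\|\le\|K^{1/2}h\|,\qquad\|M(1-\Pi)h\|\le\varepsilon\|K^{1/2}h\|.\tag{2}$$
Write points as $\zeta=(y,u)$, with $y=x^{I(o)}$ and $u\in\mathcal U=\prod_{e\in E(o)}\mathcal U_e$. Put $\lambda(\zeta)=\|K^{1/2}\mathbb 1_\zeta\|^2/\|\mathbb 1_\zeta\|^2$. By Lemma 3, $\sum_\zeta\lambda(\zeta)=\operatorname{tr}K\le k^{d(o)}$.

**Step 2: random grids.** Order the sets $\mathcal U_e$, $e\in E(o)$, independently and uniformly at random. For $0\le i\le\log_2|\mathcal U_e|$, let $\mathcal U_e^i$ consist of the first $2^i$ elements. Put $\chi_e^i=2^{-i}|\mathcal U_e|\,\mathbb 1_{\mathcal U_e^i}$ and $\chi_e^{-1}=0$. For each of the $N=\tilde O(1)$ multi-indices $\mathbf i$, define
$$\Delta^{\mathbf i}=\prod_e(\chi_e^{i_e}-\chi_e^{i_e-1}),\qquad\mathcal U^{\mathbf i}=\prod_e\mathcal U_e^{i_e},\qquad\pi_{\mathbf i}=|\mathcal U^{\mathbf i}|/|\mathcal U|.$$
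Then $\sum_{\mathbf i}\Delta^{\mathbf i}=1$ and $|\Delta^{\mathbf i}|=\pi_{\mathbf i}^{-1}\mathbb 1_{\mathcal U^{\mathbf i}}$. For every map $\varphi$ from $\mathcal U$ to a Hilbert space,
$$\mathbb E\Big\|\sum_u\Delta^{\mathbf i}(u)\varphi(u)\Big\|^2\le\frac{2^{|E(o)|}}{\pi_{\mathbf i}}\sum_u\|\varphi(u)\|^2.\tag{3}$$

To prove (3), consider one factor, with ordering $u_1,u_2,\dots$. For $i=0$, the sum is $|\mathcal U_e|\varphi(u_1)$, and the bound is immediate. For $i\ge1$, the sum is
$$\pi_i^{-1}\sum_{l\le2^{i-1}}\big(\varphi(u_{l+2^{i-1}})-\varphi(u_l)\big).$$
Swapping the two members of a pair preserves the law, so the cross terms have mean zero. Each difference has second moment at most $4\operatorname{av}\|\varphi\|^2$, which gives the bound. The general case follows by applying this to one factor at a time.

**Step 3: one round.** Put $\Lambda=4N^22^{|E(o)|}$. Decompose a fixed $h\in\mathcal H_0$ as
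$$h=\sum_{\mathbf i}h\,\mathbb 1[\lambda\ge\pi_{\mathbf i}/\Lambda]\,\Delta^{\mathbf i}+\rho,\qquad\rho=\sum_{\mathbf i}h\,\mathbb 1[\lambda<\pi_{\mathbf i}/\Lambda]\,\Delta^{\mathbf i}.$$
Call the terms of the first sum *kept*. Apply (3) with
$$\varphi(u)=\sum_yh(y,u)\,\mathbb 1[\lambda(y,u)<\pi_{\mathbf i}/\Lambda]\,K^{1/2}\mathbb 1_{(y,u)}.$$
The summands are orthogonal by the block structure. Hence $\sum_u\|\varphi(u)\|^2\le\pi_{\mathbf i}\|h\|^2/\Lambda$. Minkowski's inequality over the $N$ multi-indices gives
$$\mathbb E\|K^{1/2}\rho\|^2\le\tfrac14\|h\|^2.\tag{4}$$

The image under $T[\cdot]$ of the kept term $\mathbf i$ is the table of a network. This network is the restriction to $\mathcal U^{\mathbf i}$, with the weight $h\,\mathbb 1[\lambda\ge\pi_{\mathbf i}/\Lambda]\operatorname{sign}\Delta^{\mathbf i}$ at $o$. Each $u$ belongs to $\mathcal U^{\mathbf i}$ with probability $\pi_{\mathbf i}$. So the expected energy is at most $\|h\|^2$, and the expected number of nonzero entries at $o$ is at most
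$$\sum_\zeta\pi_{\mathbf i}\,\mathbb 1[\lambda(\zeta)\ge\pi_{\mathbf i}/\Lambda]\le\Lambda k^{d(o)}.$$

**Step 4: iteration.** Start from $h_0=s_o$, which has $\|h_0\|=\tilde O(1)$. Apply Step 3 to $h_j$ with fresh orderings, call the remainder $\rho_j$, and put $h_{j+1}=\Pi\rho_j$. By (2) and (4),
$$\mathbb E\|h_{j+1}\|^2\le\mathbb E\|K^{1/2}\rho_j\|^2\le4^{-j-1}\|h_0\|^2.$$
Stop after $m=O(\log k)$ rounds, chosen so that $2^{-m}\|M\|\le\varepsilon$. The difference between $s_o$ and the sum of all kept terms is $h_m+\sum_{j<m}(1-\Pi)\rho_j$. By (2), its image under $M$ has expected norm at most $2\varepsilon\|h_0\|$. By Lemma 3, this bounds the expected error in the table.

Consider four quantities: this error, the total energy of the $mN$ networks, their total number of nonzero entries at $o$, and $\sum_j\|h_j\|^2$. By Markov's inequality, there is a realization in which each is at most five times its mean. Finally, $\|h\|^2\ge\operatorname{av}h^2$ implies $\max|h_j|\le k^C\|h_j\|$, which bounds the new weights. ∎

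## Appendix B: Proof of the Lower Bounds

### B.1 Preliminaries

Fix a nonzero $\psi\in C_c^\infty(0,1)$ that is odd about $1/2$ and satisfies $|\psi|\le1$. Fix a district $S$, a vertex $o\in S$, and powers of two $k_j$ for $j\in\bar S$, with $k_j=1$ for binary $j$. Split coordinate $j$ into $k_j$ equal cells. Let $a(z)$ denote the product cell containing $z$, and let $N=\prod_jk_j$ be the number of product cells.

For continuous $j$, put $\psi_j(z)=\psi(k_jz\bmod1)$. For binary $j$, put $\psi_j(z)=z$. For $\vartheta\in\mathbb R^N$, define
$$\Psi(z)=\prod_{j\in\bar S}\psi_j(z^j),\qquad p_\vartheta(z)=1+\vartheta(a(z))\Psi(z).$$
The function $\Psi$ vanishes near the cell boundaries. So if all $k_j\le k$ and $\|\vartheta\|_\infty\le ck^{-\beta}$ with $c$ small, then $p_\vartheta$ is a density satisfying Assumption 1.

Lemma 5 below shows that, under Assumption 2, there is an orthogonal matrix $O$ such that
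$$\|O\vartheta\|_\infty\le\alpha:=\prod_{j\in\bar S\cap\mathcal C}k_j^{-c_o(j)/2}\quad\Longrightarrow\quad p_\vartheta\text{ is causal.}\tag{5}$$

### B.2 Main Argument

**A testing bound.** Let $S$ be relevant, and let $\Theta\subset\{-1,1\}^N$ contain at least half of the sign vectors. Suppose that $N$ is sufficiently large, $0<\eta<1$ and $n\eta^2\le N/32$. We claim that, for either task,
$$\mathfrak M_n(\{p_{\eta\theta}:\theta\in\Theta\})\ge c\eta.\tag{6}$$

A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ points. So $\Theta$ has a subset of at least $\frac12e^{N/8}$ vectors with mutual distances exceeding $N/4$.

For two vectors in this subset, the errors of any output under the two densities sum to at least $\eta\|\Psi\|_1/4\ge c\eta$. For risk estimation, this is a lower bound on their total variation distance. For classification, $\Psi$ contains the factor $y$. The features are then uniform, $|2\Pr(Y=1\mid x)-1|=\eta|\Psi|$, and the Bayes rules are opposite on the cells where the two vectors differ.

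Finally, $\mathrm{KL}(p_{\eta\theta}\,\|\,1)\le\int(p_{\eta\theta}-1)^2\le\eta^2$. Fact 4 gives (6).

**Proof of Theorem 1(ii).** Let $o$ and $\xi$ attain $d_{\rm eff}$. Note that $d_{\rm eff}\ge1$, since each continuous vertex of $\bar S$ has cost zero from some vertex of $S$. Put $k=n^{1/(2\beta+d_{\rm eff})}$, and for continuous $j$ let $k_j$ be the largest power of two not exceeding $k^{\xi_j}$. Then $N\asymp k^{d_{\rm eff}}$, and the budget constraint gives $\alpha\ge k^{-\beta}$.

By Hoeffding's inequality and a union bound, at least half of the sign vectors satisfy $\|O\theta\|_\infty\le\sqrt{2\log(4N)}$. Let $\Theta$ consist of these, and put $\eta=k^{-\beta}/\sqrt{2\log(4N)}$. By (5), $p_{\eta\theta}$ is causal for all $\theta\in\Theta$. For large $n$, it satisfies Assumption 1, and $n\eta^2\le N/32$. Apply (6). ∎

**Proof of the lower bound in Theorem 2.** Let $S$ attain $d_{\rm eq}$. Take a power of two $k\asymp n^{1/(2\beta+d_{\rm eq})}$, and put $k_j=k$ for all continuous $j\in\bar S$.

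Deleting all relay edges gives a submodel that satisfies Assumption 2 and has the same $\bar S$. By (5) for this submodel, $p_{\eta\theta}$ is causal for every sign vector $\theta$ and all sufficiently small $|\eta|$.

Products, quotients and integrations are real-analytic maps on the open cone of positive continuous functions. Each expression in $p_{\eta\theta}$ is therefore real-analytic in $\eta\in(-1,1)$. An equality constraint holds for small $|\eta|$, so it holds on the whole interval. Thus $p_{\eta\theta}\in\mathcal P_{\rm eq}$ for $\eta=ck^{-\beta}$. For small $c$ we also have $n\eta^2\le N/32$, and (6) applies. ∎

### B.3 Lemma

**Lemma 5 (A rotated cube of causal densities).** *Under Assumption 2, there is an orthogonal matrix $O$ for which (5) holds.*

*Proof.* **Step 1: construction.** For now, allow each vertex direct access to the finite-valued data in the noise variables it reads, and to the cells of the inputs it reads. Step 4 removes this allowance. Let the variables outside $S$ be independent and uniform, and write $A_j$ for the cell of $Z^j$.

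Take a shortest-path tree of the reading graph rooted at $o$. Assign each $v\in S$ to itself, and each input to a reader nearest to $o$. Let $D_v$ be the set of vertices assigned to the subtree rooted at $v$. Put $\mathcal A_v=\prod_{j\in D_v\setminus\{v\}}[k_j]$.

For each $v\ne o$, draw independently a uniform $W_v=(W_v',W_v'')\in[k_v]\times\mathcal A_v$ and a uniform sign, called the *mask* of the tree edge above $v$. Store both in a noise variable read by $v$ and by its tree parent. Set $A_v=W_v'$, and let $A_o$ be uniform and independent.

Let $G_v\in\mathcal A_v$ be the tuple formed by the cells of the inputs assigned to $v$ and the variables $W_{v'}$ of its tree children $v'$. Since $|\mathcal A_v|$ is a power of two, there is a Hadamard matrix $H_v$ indexed by $\mathcal A_v$. Given $t\in[-1,1]^N$, define
$$\sigma_v=H_v(W_v'',G_v)\quad(v\ne o),\qquad\sigma_o=t(A_o,G_o).$$

For each $j\in\bar S\setminus S$, designate one child of $j$ in $S$. Let $\tau_v\in[-1,1]$ be the product of $\sigma_v$, the masks of the tree edges at $v$, and the values $\psi_j(Z^j)$ for which $v$ is the designated child. Draw $Z^v$ in the cell $A_v$, with density $1+\tau_v\psi_v$ relative to the uniform law on that cell.

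**Step 2: the density.** The cells are independent and uniform. So the density of $Z$ at $z$ is the conditional mean of $\prod_{v\in S}(1+\tau_v\psi_v(z^v))$, given the cells and the variables outside $S$. Expand this product over the subsets of $S$. For a proper nonempty subset, some tree edge has exactly one endpoint in it, and the mask of that edge makes the term average to zero. The density is therefore
$$1+\Psi(z)\;\mathbb E\Big[\prod_{v\in S}\sigma_v\,\Big|\,A=a(z)\Big].\tag{7}$$

**Step 3: the linear map.** For $v\ne o$, define the square matrix
$$\Phi_v(w,a)=\mathbb E\Big[\mathbb 1[W_v=w]\prod_{v'\in D_v\cap S}\sigma_{v'}\,\Big|\,A^{D_v}=a\Big].$$
Given the cells, $W_v'=A_v$, the variable $W_v''$ is uniform and independent of the child subtrees, and these subtrees are mutually independent. Hence
$$\Phi_v=\mathrm{Id}\otimes\Big(\frac{H_v}{|\mathcal A_v|}\Big(\mathrm{Id}\otimes\bigotimes_{v'\text{ child of }v}\Phi_{v'}\Big)\Big).$$
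The first identity matrix acts on the cell of $v$, and the second on the cells of its assigned inputs.

The matrix $H_v/|\mathcal A_v|$ is $|\mathcal A_v|^{-1/2}$ times an orthogonal matrix. By induction, $\Phi=\mathrm{Id}\otimes\bigotimes_{v\text{ child of }o}\Phi_v$ is an orthogonal matrix $O$ multiplied by $\prod_{v\ne o}|\mathcal A_v|^{-1/2}$. A continuous vertex $j$ lies in $D_v\setminus\{v\}$ for exactly $c_o(j)$ vertices $v\ne o$, so this product equals $\alpha$.

The conditional mean in (7) is $(\Phi^\top t)(a(z))$. Choosing $t=O\vartheta/\alpha$ gives the density $p_\vartheta$.

**Step 4: relays.** It remains to transmit the finite-valued data along the relay edges. Encode all data of Step 1 available to a continuous vertex $i\in S$ as $m_i\in\mathbb Z/Q\mathbb Z$, with $Q$ large enough. For each relay edge $i\to j$, Assumption 2 lets us store an independent uniform pad $P_{ij}\in\mathbb Z/Q\mathbb Z$ in some $U_e$ with $e\supset\{i,j\}$.

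Partition each cell of $i$ into sets of equal length, each symmetric about the midpoint of the cell, indexed by the possible values of $(m_i+P_{ij})_j$. Since $\psi$ is odd, these sets have equal probability under $1+\tau_i\psi_i$. Draw $Z^i$ from this density conditioned on the set with index $(m_i+P_{ij})_j$. Each relay child $j$ obtains the index from $Z^i$ and subtracts its pad to recover $m_i$.

By induction along the order, each vertex now computes $A_v$ and $\tau_v$ from its actual parents and noise variables. These values do not depend on the pads. Averaging over the pads therefore restores the law of Step 1. ∎

## Appendix C: Facts

**Fact 1 (Finite selection; Devroye and Lugosi, 2001, Chapters 6–7).** For a finite set $\mathcal Q$ of densities and any density $p$, Yatracos's minimum distance estimate satisfies
$$\mathbb E\|\hat p-p\|_1\le3\min_{q\in\mathcal Q}\|q-p\|_1+C\sqrt{\log(2|\mathcal Q|)/n}.$$
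By Hoeffding's inequality, empirical risk minimization over $|\mathcal Q|$ classifiers has expected risk within $C\sqrt{\log(2|\mathcal Q|)/n}$ of the best of them.

**Fact 2 (Singular values of products; Horn and Johnson, 1991, Section 3.3).** For matrices $M_1,\dots,M_t$,
$$\sum_i\sigma_i(M_t\cdots M_1)^{2/t}\le\sum_i\prod_\ell\sigma_i(M_\ell)^{2/t}\le\prod_\ell\|M_\ell\|_{\rm HS}^{2/t}.$$
The first inequality follows from Horn's log-majorization, and the second is Hölder's.

**Fact 3 (Kolmogorov and Tikhomirov, 1959).** A $\beta$-Hölder ball on $[0,1]^d$, $d\ge1$, has a $\delta$-cover in the supremum norm of log-cardinality at most $C\delta^{-d/\beta}$.

**Fact 4 (Fano's inequality; Tsybakov, 2009, Section 2.7).** If $\mathrm{KL}(P_i\|P_0)\le\kappa$ for $i=1,\dots,m$, then every test among $P_1,\dots,P_m$ has average error probability at least $1-(\kappa+\log2)/\log m$.
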